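# FAIRM without diversity conditions: Dimension-free generalization of invariant representations with minimax optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariance methods aim at fair and accurate prediction in environments that were never observed. Their guarantees typically assume that the training environments expose every spurious representation, or else need a number of environments that grows with the dimension $p$. We show that neither is necessary under the FAIRM constraints of Li and Zhang (2024). Consider linear representations that discard at most $d$ directions, and environments drawn from an arbitrary distribution. Every such representation that is invariant on $\widetilde O(d/\epsilon)$ training environments is invariant on all but an $\epsilon$ fraction of unseen ones, whatever $p$ is. Approximate invariance transfers with dimension-free constants. In linear models with $N$ training samples, we obtain excess risk and calibration error of order $\sqrt{p/(\epsilon N)}$ outside this fraction. Both this rate and the number of environments are minimax optimal up to logarithms. The principle extends to nonlinear single-index predictors. It fails for conditional mean invariance, where about $p$ environments can be necessary even for $d=1$.

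## 1 Introduction

A prediction rule is often fitted on data from a few sources, such as hospitals, and then used at many others. Each source may supply many samples and features, so the scarce resource is the number of sources. Invariant representation learning keeps only the part of the features that behaves identically in all training environments. It rests on one inference: what was invariant in training will be invariant elsewhere.

FAIRM (Li and Zhang, 2024) selects the most accurate representation whose second moments, and whose cross-moments with the response, agree across environments. Its guarantees use a diversity condition: every representation that varies somewhere already varies in training. This takes the inference above as an assumption. The finite-sample version also requires a gap between invariant and non-invariant representations, which cannot exist in a connected class containing both kinds. Li and Zhang leave general linear representations and single-index predictors open. We prove the inference for both and determine how many environments it needs.

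### 1.1 Problem description

Each environment $e\in\mathcal E_{all}$ is a distribution of $(x,y)\in\mathbb R^p\times\mathbb R$ with finite second moments. Write $\Sigma^e=\mathbb E^e[xx^\top]$ and $M^e=\mathbb E^e[yx]$. We draw $K$ training environments from an unknown law $\mu$ on $\mathcal E_{all}$ and label them $1,\dots,K$. We observe $n$ independent samples from each and put $N=nK$.

For $1\le d<p$, let $\mathcal V_d$ be the set of subspaces of $\mathbb R^p$ of codimension at most $d$. A subspace $V$ defines the representation $Q_Vx$, where $Q_V$ is the orthogonal projection onto $V$. A predictor $f$, possibly randomized, does not see the environment label. We judge it by two criteria.

**Domain generalization** is measured by the risk $R^e(f)=\mathbb E^e[(y-f(x))^2]$.

**Algorithmic fairness** is measured by multi-calibration (Hébert-Johnson et al., 2018), with environments as groups:
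$$\mathrm{Cal}^e_j(f)=\big(\mathbb E^e\big|\mathbb E^e[y\mid f(x)]-f(x)\big|^j\big)^{1/j},\qquad j=1,2.$$

### 1.2 Related works

Most identification results assume that the environments are generic. Arjovsky et al. (2019), Rosenfeld et al. (2021) and Wald et al. (2021) use general-position conditions. Király and Larsen (2013) identify a subspace on which generic covariance matrices agree. Chen et al. (2022) and Wang et al. (2022) need few environments when the invariant and spurious blocks are conditionally uncorrelated and the spurious covariances vary enough. Recent finite-sample results assume separation and curvature (Zhou et al., 2026) or uncorrelated blocks of factors (Gu et al., 2026).

The closest work is Parulekar et al. (2023), who study invariance under randomly drawn interventions without general position. For the invariance notion of Arjovsky et al., they need $O(p^4/\epsilon)$ environments in general, and $O(k^4/\epsilon)$ for hard interventions on $k$ fixed nodes. Dwork et al. (2025) characterize the number of random domains needed for small worst-case error and bound it through the VC dimension, which is of order $p$ for linear rules. Gu et al. (2025) show that the covariance constraint of FAIRM does not remove NP-hardness. Our results show that it has a large statistical benefit.

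Our proofs combine two known ideas. One is intersection with a generic subspace, which Lovász (1977) used for set-pair inequalities. The other is Gaussian perturbation in PAC-Bayes bounds (McAllester, 1999; Langford and Shawe-Taylor, 2002). For linear constraints alone, related dimension-free bounds appear in subspace fitting (Varadarajan and Xiao, 2012).

### 1.3 Our contributions

Theorem 1 shows that the variability of a representation in training controls its variability in unseen environments, outside a fraction of order $(d\log K)/K$. It assumes no diversity, gap or uniqueness, and no bound on the size of the shifts. To our knowledge, it is the first such guarantee that is free of the ambient dimension. Proposition 2 shows that conditional mean invariance admits no such guarantee.

Theorem 2 gives calibrated single-index predictors without any model for the conditional mean. Theorems 3 and 4 find the minimax rate in linear models and locate a transition at $K\approx d/\epsilon$. Below it, no amount of data per environment gives vanishing error. Above it, the error is of order $\sqrt{p/(\epsilon N)}$, up to a logarithm.

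### 1.4 Organization and notation

Section 2 defines the oracle and studies the diversity condition. Section 3 gives the generalization results, Section 4 treats linear models, and Section 5 concludes. All proofs are in the supplement.

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The standard basis vectors are $\iota_1,\dots,\iota_p$. We identify $\beta$ with the predictor $\beta^\top x$. Positive constants $c,C$ are absolute unless stated otherwise.

## 2 The full-information oracle and the diversity condition

### 2.1 FAIRM with linear representations

For linear predictors, the two FAIRM constraints on a family $\mathcal E$ read
$$Q_V(M^e-M^{e'})=0,\qquad Q_V(\Sigma^e-\Sigma^{e'})Q_V=0\qquad\text{for all }e,e'\in\mathcal E. \tag{1}$$
We then call $V$ *invariant on* $\mathcal E$. Let $\mathcal I^*$ be the set of $V\in\mathcal V_d$ that are invariant on $\mathcal E_{all}$. The oracle $\beta^*$ minimizes
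$$L^e(\beta)=\beta^\top\Sigma^e\beta-2\beta^\top M^e$$
over $\beta\in V$ and $V\in\mathcal I^*$. On this set $L^e$ does not depend on $e$.

**Example 1.** Let $x$ be an unknown invertible linear mixture of $z\in\mathbb R^{p-d}$ and $w\in\mathbb R^d$. Suppose the law of $(z,y)$ is fixed, while the law of $w$ given $(z,y)$ changes arbitrarily. Then $\mathcal I^*\ne\emptyset$. The simulations of Li and Zhang have this form, with $p=400$ and $d=5$.

In Example 1, the covariance differences can span a space of dimension of order $pd$. A new environment therefore need not be an affine combination of the training ones.

We summarize accuracy and fairness by the quantile
$$q_\epsilon(f)=\min\Big\{\alpha\ge0:\ \mu\big\{e: R^e(f)-R^e(\beta^*)>\alpha\ \text{ or }\ \mathrm{Cal}_2^e(f)>\alpha\big\}\le\epsilon\Big\}.$$

### 2.2 When the diversity condition holds

Call $\mathcal E\subseteq\mathcal E_{all}$ *diverse* if every $V\in\mathcal V_d$ that is invariant on $\mathcal E$ lies in $\mathcal I^*$. This is the condition of Li and Zhang for our class.

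**Proposition 1 (Small diverse families).**

(a) *Suppose that for each $t=1,\dots,m$, some $V_t\in\mathcal V_d$ is invariant on $\{e_0,\dots,e_{t-1}\}$ but not on $\{e_0,\dots,e_t\}$. Then $m\le\binom{d+2}{2}$, and this is sharp for $p\ge d+2$. Hence every $\mathcal E_{all}$ contains a diverse family of size at most $\binom{d+2}{2}+1$.*

(b) *Suppose $\mathcal E_{all}$ is indexed by a connected open subset of a Euclidean space, with moments analytic in the index. Then almost every choice of $d+2$ environments is diverse.*

Neither bound involves $p$. However, part (a) needs well-chosen environments, part (b) needs genericity, and both need exact moments. The next section removes these requirements.

## 3 Guarantees based on training environments

### 3.1 Invariance generalizes

**Condition 3.1.** The $K\ge2$ training environments are independent draws from $\mu$, and $\mathcal I^*\neq\emptyset$.

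The main tool is a PAC-Bayes bound for Gaussian distributions supported on a subspace. These have infinite divergence from any prior with a density. We show that the codimension can be paid instead.

**Lemma 1 (Singular PAC-Bayes bound).** *For each $e$, let $P_e(v_1,v_2,\theta)$ be a real polynomial of degree at most $\kappa$ on $\mathbb R^p\times\mathbb R^p\times\mathbb R^4$, measurable in $e$. For $h=(V,b_1,b_2,\theta)$ with $V\in\mathcal V_d$ and $b_1,b_2\in V$, put*
$$\phi_e(h)=\mathbb P\{P_e(b_1+g_1,b_2+g_2,\theta)>0\},$$
*where $g_1,g_2$ are independent $N(0,Q_V)$ vectors. With probability at least $1-\delta$ over $K$ independent draws from $\mu$, every $h$ satisfies*
$$\int\phi_e(h)\,d\mu(e)\le\frac2K\sum_{e=1}^K\phi_e(h)+\frac3K\Big\{\frac{\|b_1\|^2+\|b_2\|^2}{2}+(2d+6)\log(44\kappa K)+\log\frac1\delta\Big\}.$$

The reason is geometric. A random $(d+1)$-dimensional subspace meets each $V\in\mathcal V_d$ in a uniformly random direction of $V$, and $d+1$ numbers specify that direction. The constraints (1) hold for all directions of $V$, so this one direction can test the whole representation.

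Let $\bar\Sigma$ and $\bar M$ be the averages of $\Sigma^e$ and $M^e$ over the training environments. Define
$$D^e(u)^2=\{u^\top(\Sigma^e-\bar\Sigma)u\}^2+\{u^\top(M^e-\bar M)\}^2,\qquad \Delta(V)^2=\sup_{u\in V,\,\|u\|=1}\frac1K\sum_{e=1}^KD^e(u)^2 .$$
Thus $\Delta(V)^2$ is the largest between-environment variance of the FAIRM moments in training. For a large enough constant $C_0$, set
$$\epsilon_K=C_0\,\frac{d\log K+\log(1/\delta)}{K}.$$

**Theorem 1 (Generalization of invariance).** *Assume Condition 3.1 and $\epsilon_K\le1/2$. With probability at least $1-\delta$, simultaneously for all $V\in\mathcal V_d$, all unit $u\in V$ and all $\epsilon\in[\epsilon_K,1/2]$,*
$$\mu\Big\{e:\ D^e(u)>C\,\Delta(V)\sqrt{\frac{\log(1/\epsilon)}{\epsilon}}\Big\}\le\epsilon. \tag{2}$$
*On the same event, every $V\in\mathcal V_d$ that is invariant in training remains invariant when a new environment is added, except for new environments in a set of measure at most $\epsilon_K$.*

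Up to the constant and the logarithm, (2) is Chebyshev's inequality for unseen environments, with the training variance in place of the unknown population variance. The threshold vanishes with $\Delta(V)$, however large the shifts outside $V$ are. The theorem does not require $V$ to be close to any member of $\mathcal I^*$.

### 3.2 Comparison with conditional mean invariance

Peters et al. (2016) and Arjovsky et al. (2019) constrain the response given the representation, and let the law of the representation change. That weaker model has no dimension-free guarantee.

**Proposition 2.** *Let $K\le p-3$. There is a family of laws $\mu$ on centered Gaussian environments with the following properties.*

(a) *For each $\mu$ there are a hyperplane $V$ and $\beta^*\in V$ such that $y-x^\top\beta^*$ is $N(0,3/2)$ and independent of $Q_Vx$ in every environment.*

(b) *Define $q_\epsilon$ with this $\beta^*$. There is $\alpha_p>0$, depending only on $p$, such that every learner has $q_{1/4}(\hat f)>\alpha_p$ with probability at least $1/2$ for some $\mu$ in the family. This holds even if it knows the training distributions exactly.*

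Here $\beta^*$ is calibrated everywhere and discards only one direction, yet no method approaches its performance with $p-3$ environments. Under (1) with $d=1$, a constant number suffices.

### 3.3 Empirical FAIRM with a nonlinear link

Suppose that $\|x\|\le1$ and $y\in[0,1]$. Fix an integer $k\ge1$ and put $\tilde x=(x,1)/\sqrt2$. The complex tensor
$$T^e=\mathbb E^e[(1+\mathrm iy)\,\tilde x^{\otimes k}]$$
records both kinds of FAIRM moments up to order $k$. Let $\hat T^e$ be its sample version, and write $\|T\|_V=\|Q_{V\oplus\mathbb R}^{\otimes k}T\|_F$.

Keep the subspaces $V\in\mathcal V_d$ that satisfy
$$\max_{e\le K}\|\hat T^e-\hat T^1\|_V\le2r,\qquad r=C\sqrt{\log(2K/\delta)/n}. \tag{3}$$
For $u\in V$ with $\|u\|\le1$, draw a score $S\sim\mathrm{Binomial}\{k,(1+u^\top x)/2\}$. Predict $\omega(S)$, where $\omega:\{0,\dots,k\}\to[0,1]$. Let $\hat f$ minimize the empirical risk in environment 1, averaged over $S$, among all such $(V,u,\omega)$.

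**Theorem 2 (Single-index predictors).** *Assume Condition 3.1, and that the law of $(Q_{V^*}x,y)$ is the same in all environments for some $V^*\in\mathcal V_d$. Let $f^*(x)=w^*(x^\top u^*)$, where $u^*\in V^*$, $\|u^*\|\le1$ and $w^*:[-1,1]\to[0,1]$ is $\ell$-Lipschitz. With probability at least $1-2\delta$,*
$$\mathrm{Cal}^e_1(\hat f)\le\xi,\qquad R^e(\hat f)\le R^e(f^*)+\frac{2\ell}{\sqrt k}+4\xi,\qquad\text{where }\ \xi=(Ck)^k\sqrt{\frac{K\log(2K/\delta)}{n}},$$
*for all $e$ outside a set of measure at most $C\{d\log(kK)+\log(1/\delta)\}/K$.*

No quantity in Theorem 2 depends on $p$, and $f^*$ need not be a conditional mean. The number of environments needed grows only logarithmically in $k$. The sample size needed within each environment grows much faster.

## 4 FAIRM in linear models

### 4.1 The algorithm

Let $\hat\Delta(V)$ be $\Delta(V)$ computed from the sample moments $\hat\Sigma^e,\hat M^e$ and their averages $\hat\Sigma,\hat M$.

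> **Algorithm 1.** Input: the training data, $d$ and a threshold $\rho$.
>
> **Step 1 (filter).** Set $\hat{\mathcal I}=\{V\in\mathcal V_d:\hat\Delta(V)\le\rho\}$.
>
> **Step 2 (optimize).** Return $\hat V\in\hat{\mathcal I}$ and $\hat\beta\in\hat V$ that minimize the pooled squared error. Return $\hat\beta=0$ if $\hat{\mathcal I}$ is empty.

Section A.7 reduces a relaxed version, with the same guarantees, to $5^K$ eigendecompositions and one semialgebraic program whose size depends only on $d$ and $K$.

### 4.2 Theoretical properties

**Condition 4.1.** In every environment, $\Sigma^e\succeq c_2I$, and every unit-norm linear functional of $(x,y)$ has sub-Gaussian norm at most $c_1$.

In the next theorem, all constants, including $C_0$, may depend on $c_1$ and $c_2$.

**Theorem 3 (Accuracy and fairness of Algorithm 1).** *Assume Conditions 3.1 and 4.1 and $K\le p\le n$. Take $\rho=C_1\sqrt{p/N}$ with $C_1$ large enough. With probability at least $1-\delta-\exp(-p)$, for every $\epsilon\in[\epsilon_K,1/2]$,*
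$$\max\Big\{R^e(\hat\beta)-R^e(\beta^*),\ \big|\mathbb E^e[(y-x^\top\hat\beta)\,x^\top\hat\beta]\big|\Big\}\le C\sqrt{\frac{p\log(1/\epsilon)}{\epsilon N}}$$
*outside a set of environments of measure at most $\epsilon$. If the environments are centered Gaussian, the same bound holds for $q_\epsilon(\hat\beta)$.*

Theorem 3 needs neither the signal-strength condition nor the anchor condition of Li and Zhang. The codimension $d$ determines how many environments are needed, but it does not enter the rate. Integrating over $\epsilon$ bounds the average error over unseen environments by $C(\sqrt{p/N}+\epsilon_K)$.

### 4.3 Minimax lower bound

Let $\Xi_d$ be the set of laws $\mu$ with $\mathcal I^*\ne\emptyset$ whose environments satisfy $x\sim N(0,I)$, $y\mid x\sim N(x^\top M^e,1)$ and $\|M^e\|\le3$.

**Theorem 4.** *Consider any learner, whose output $\hat f$ may be nonlinear and randomized. In each case below, some $\mu\in\Xi_d$ makes the stated bound hold with probability at least $1/5$.*

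(a) *If $p\ge90$ and $\epsilon\le1/4$, then $q_\epsilon(\hat f)\ge c\min\{1,\sqrt{p/(\epsilon N)}\}$.*

(b) *If $d\le p/2$, $\epsilon\le1/256$ and $\epsilon K\le d/1024$, then $q_\epsilon(\hat f)\ge c/\sqrt{1+\epsilon K}$. This holds even if the training distributions are known exactly.*

Part (a) matches Theorem 3 up to the factor $\sqrt{\log(1/\epsilon)}$. Part (b) shows that its requirement $\epsilon K\gtrsim d\log K$ is necessary up to $\log K$.

## 5 Discussion

Under the FAIRM constraints, the number of environments needed is governed by the number of directions a representation discards. It does not depend on the number it keeps, or on how the two groups are coupled.

Several limits remain. The finite-sample results assume independently drawn environments and exclude a small fraction of new ones, as Theorem 4(b) shows they must. The sharp rate is proved for $K\le p\le n$, and a sparse version for $p>n$ is open. We also do not know whether the running time can be made polynomial in $K$ for fixed $d$.

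## Supplement: Proofs

Suprema of jointly Borel functions over Euclidean parameter sets are universally measurable. We use this without further comment.

### A.1 A slicing lemma and the proof of Proposition 1

**Lemma A.1.** *Let $G$ be a $p\times(d+1)$ standard Gaussian matrix, $V\in\mathcal V_d$ and $Q=Q_V$. There is a unit vector $a\in\mathbb R^{d+1}$, a measurable function of $(I-Q)G$, with $Ga\sim N(0,Q)$. For $b\in V$, the matrix $G'=G+ba^\top$ satisfies $G'a=b+Ga$, and the Kullback–Leibler divergence of its law from that of $G$ is $\|b\|^2/2$.*

*Proof.* The matrix $(I-Q)G$ has rank at most $d$. Choose a unit vector $a$ in its kernel measurably. Then $Ga=QGa$. Since $QG$ is independent of $(I-Q)G$, this vector has law $N(0,Q)$.

Next, $(I-Q)G'=(I-Q)G$. Given this matrix, $QG'$ is a standard Gaussian element of $V^{d+1}$ shifted by $ba^\top$, whose Frobenius norm is $\|b\|$. The chain rule gives the divergence. ∎

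*Proof of Proposition 1.* (a) At least one of the quadratic forms
$$v^\top(\Sigma^{e_t}-\Sigma^{e_0})v,\qquad \{v^\top(M^{e_t}-M^{e_0})\}^2$$
is not identically zero on $V_t$. Call it $F_t$. For $s<t$, the form $F_s$ vanishes on $V_t$.

Apply Lemma A.1 to each $V_t$ with the same $G$, obtaining vectors $a_t$. Almost surely $F_t(Ga_t)\ne0$, and $F_s(Ga_t)=0$ for $s<t$. The $m$ quadratic forms $a\mapsto F_t(Ga)$ on $\mathbb R^{d+1}$ are therefore linearly independent, so $m\le\binom{d+2}2$. A sequence that cannot be extended is diverse.

For sharpness, keep $M^e$ fixed and take $\Sigma^{e_0}=I$. Use one environment with covariance $I+(\iota_i\iota_j^\top+\iota_j\iota_i^\top)/2$ for each pair $i<j\le d+2$. Deleting the other $d$ of the first $d+2$ coordinates gives a subspace that sees this shift and no other.

(b) Fix $e_0$. Let $Z_t\subseteq\mathbb C^p$ be the common zero set of the maps
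$$F_e(v)=\big(v^\top(\Sigma^e-\Sigma^{e_0})v,\ v^\top(M^e-M^{e_0})\big),\qquad e=e_1,\dots,e_t.$$
Let $B$ be the common zero set over all $e$. We claim that, for almost every choice, each irreducible component of $Z_t$ not contained in $B$ has codimension at least $t$.

This is trivial for $t=0$. For the induction step, pick a point $v\notin B$ in each of the finitely many such components. The map $e\mapsto F_e(v)$ is analytic and not identically zero, so it is nonzero for almost every $e_{t+1}$. Imposing $F_{e_{t+1}}=0$ therefore lowers the dimension of each such component, which proves the claim.

If $V\in\mathcal V_d$ is invariant on $\{e_0,\dots,e_{d+1}\}$, its complexification is an irreducible subset of $Z_{d+1}$ of codimension at most $d$. It must lie in $B$, so $V\in\mathcal I^*$. ∎

### A.2 Proof of Lemma 1

We use the following bound (Warren, 1968; Goldberg and Jerrum, 1995): $m$ real polynomials of degree at most $\kappa$ in $l$ variables take at most $(22\kappa m)^l$ sign patterns in $\{-,0,+\}^m$.

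For a pair $G=(G_1,G_2)$ of $p\times(d+1)$ matrices, let $\mathcal F_G$ be the class of functions
$$e\mapsto\mathbf 1\{P_e(G_1a_1,G_2a_2,\theta)>0\},\qquad (a_1,a_2,\theta)\in\mathbb R^{2d+6}.$$
On any $2K$ environments it takes at most $\Gamma=(44\kappa K)^{2d+6}$ patterns. Write $e_1,\dots,e_K$ for the training draws, and define
$$Z(G)=\sup_{F\in\mathcal F_G}\Big\{K\log(3/2)\int F\,d\mu-\log2\sum_{i=1}^KF(e_i)\Big\}.$$
For independent copies $e_1',\dots,e_K'$, Jensen's inequality gives
$$\mathbb E\exp Z(G)\le\mathbb E\sup_{F\in\mathcal F_G}\prod_{i=1}^K(3/2)^{F(e_i')}\,2^{-F(e_i)}.$$
Swap each pair $(e_i,e_i')$ independently with probability $1/2$, and bound the supremum by the sum over patterns. For a fixed pattern, the $i$th factor averages to $3/4$ if both values of $F$ are one, and to $1$ otherwise. Hence $\mathbb E\exp Z(G)\le\Gamma$ for every $G$.

Now let $G_1,G_2$ be independent standard Gaussian matrices. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ over the training draws,
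$$\mathbb E_G\exp Z(G)\le\Gamma/\delta.$$
This event does not involve $h$. On it, fix any $h$ and apply Lemma A.1 to $(G_i,b_i)$ for $i=1,2$, obtaining $a_i$ and $G_i'$. The vectors $G_i'a_i$ are independent with laws $N(b_i,Q_V)$. Evaluating the supremum in $Z(G')$ at $(a_1,a_2,\theta)$ gives
$$K\log(3/2)\int\phi_e(h)\,d\mu-\log2\sum_{i=1}^K\phi_{e_i}(h)\le\mathbb EZ(G').$$
By the Donsker–Varadhan inequality,
$$\mathbb EZ(G')\le\frac{\|b_1\|^2+\|b_2\|^2}2+\log\frac\Gamma\delta.$$
Divide by $K\log(3/2)$, and use $\log2/\log(3/2)<2$ and $1/\log(3/2)<3$. ∎

### A.3 Proof of Theorem 1

Condition on environment 1, and put $A_e=\Sigma^e-\Sigma^1$ and $m_e=M^e-M^1$. For $V^*\in\mathcal I^*$,
$$A_e=(I-Q_{V^*})A_e+Q_{V^*}A_e(I-Q_{V^*}),$$
so $A_e$ has rank at most $2d$. Apply Lemma 1 to environments $2,\dots,K$, with $\kappa=8$ and
$$P_e=(\theta_1^2\,v_1^\top A_ev_2-\theta_2)^2+(\theta_1\,m_e^\top v_1-\theta_3)^2-\theta_4.$$
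Work on the resulting event. Fix $V$, $u$ and $\epsilon$, write $Q=Q_V$, and set
$$\eta=\sqrt K\,\Delta(V),\qquad\sigma=\frac{10}{\sqrt{\epsilon K}},\qquad s=\sqrt{2\log(200/\epsilon)},\qquad\tau=5\eta\sigma s.$$
Since $\epsilon\ge\epsilon_K$ and $C_0$ is large, we have $\sigma(\sqrt{2d}+s)\le1$. Take $b_1=b_2=u/\sigma$ and
$$\theta=\big(\sigma,\ u^\top(\bar\Sigma-\Sigma^1)u,\ u^\top(\bar M-M^1),\ 9\tau^2\big).$$
Then $\phi_e(h)=\mathbb P(X_e^2+Y_e^2>9\tau^2)$, where
$$X_e=u^\top(\Sigma^e-\bar\Sigma)u+\sigma u^\top A_e(g_1+g_2)+\sigma^2g_1^\top A_eg_2,$$
$$Y_e=u^\top(M^e-\bar M)+\sigma m_e^\top g_1.$$

*Arbitrary environments.* A Gaussian variable is at least as large as its mean in absolute value with probability at least $1/2$. Apply this to $Y_e$. Apply it also to $X_e$ given $g_1$, and then to $\mathbb E[X_e\mid g_1]$. This gives
$$\mathbb P(|X_e|\ge|\mathbb EX_e|)\ge\tfrac14,\qquad\mathbb P(|Y_e|\ge|\mathbb EY_e|)\ge\tfrac12.$$
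If $D^e(u)>5\tau$, one of the two means exceeds $3\tau$ in absolute value. Hence
$$\phi_e(h)\ge\tfrac14\,\mathbf 1\{D^e(u)>5\tau\}. \tag{4}$$

*Training environments.* For $e\le K$ and every unit $v\in V$, we have $D^e(v)\le\eta$. Therefore
$$\|QA_eQ\|\le2\eta,\qquad\|Qm_e\|\le2\eta,\qquad\|QA_eQ\|_F\le2\eta\sqrt{2d}.$$
By Gaussian tail bounds and Gaussian concentration, the following all hold outside an event of probability at most $7\exp(-s^2/2)$:
$$|u^\top A_e(g_1+g_2)|\le2\sqrt2\,\eta s,\qquad|m_e^\top g_1|\le2\eta s,$$
$$\|QA_eg_2\|\le2\eta(\sqrt{2d}+s),\qquad|g_1^\top A_eg_2|\le s\|QA_eg_2\|.$$
In that case $X_e$ and $Y_e$ are within $\tau$ of their means. If also $D^e(u)\le\tau$, then $X_e^2+Y_e^2\le8\tau^2$. Hence
$$\phi_e(h)\le\mathbf 1\{D^e(u)>\tau\}+7\epsilon/200. \tag{5}$$
Since $\sum_{e\le K}D^e(u)^2\le\eta^2$, at most $1/(25\sigma^2s^2)=\epsilon K/(2500s^2)$ training environments have $D^e(u)>\tau$. This also holds when $\eta=0$.

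*Conclusion.* Insert (4) and (5) in Lemma 1 and use $K-1\ge K/2$:
$$\frac14\,\mu\{D^e(u)>5\tau\}\le\frac{4\epsilon}{2500s^2}+\frac{7\epsilon}{100}+\frac{6\epsilon}{100}+\frac6K\Big\{(2d+6)\log(352K)+\log\frac1\delta\Big\}.$$
The right side is at most $\epsilon/4$ for large $C_0$. Since $5\tau=250s\Delta(V)/\sqrt\epsilon$, this proves (2).

If $\Delta(V)=0$, then $\mu\{D^e(u)>0\}\le\epsilon_K$ for every unit $u\in V$. Any environment that breaks the invariance of $V$ has $D^e(u)>0$ for almost every such $u$. Fubini's theorem gives the last claim. ∎

### A.4 Proof of Proposition 2

Let $s$ be uniform on the unit sphere of $\iota_1^\perp$. Put $V=(\iota_1+s)^\perp$ and $\beta^*=(\iota_1-s)/2$. For $t\in\mathbb R^p$, define environment $t$ by
$$x=z+\zeta t,\qquad y=z_1+\zeta_0+\zeta\,t^\top\beta^*,$$
where $z\sim N(0,I)$ and $\zeta,\zeta_0\sim N(0,1)$ are independent. Then $y-x^\top\beta^*=z^\top(\iota_1+s)/2+\zeta_0$, which proves (a).

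Let $\mu$ put mass $1/2$ on $t=\iota_1$. This environment does not depend on $s$. In it, $\mathbb E[y\mid x]=3x_1/4$ and $\mathbb Ey^2=9/4$. With the remaining probability, let $t=t'-(s^\top t')\iota_1$, where $t'$ is uniform in the ball of radius $1/2$ in $\iota_1^\perp$. Then $t\in V$, $\|t\|<1$ and $\mathbb E[y\mid x]=x_1$.

For a predictor $f$, define
$$\psi_f(t)=\mathbb E[(x_1-f)\operatorname{sign}f],\qquad x\sim N(0,I+tt^\top).$$
Call $f$ *$\alpha$-good* if its excess risk and its calibration error in environment $\iota_1$ are at most $\alpha$.

*Claim.* For each $\lambda>0$ there is $\alpha>0$ such that, for every $\alpha$-good $f$, the set $U_f=\{t:\|t\|<1,\ |\psi_f(t)|\le\alpha\}$ has volume at most $\lambda$.

Suppose not, and take counterexamples $f_j$ with $\alpha_j\to0$. Let $\nu=N(0,I+\iota_1\iota_1^\top)$. The functions $\mathbb E[(x_1-f_j)\operatorname{sign}f_j\mid x]$ are bounded in $L^2(\nu)$, so we may assume they converge weakly.

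The density of $N(0,I+tt^\top)$ with respect to $\nu$ lies in $L^2(\nu)$ for $t$ in the open ellipsoid
$$\Omega=\{t:tt^\top\prec I+2\iota_1\iota_1^\top\}.$$
This ellipsoid contains $\iota_1$ and the open unit ball. So $\psi_{f_j}$ converges pointwise on $\Omega$ to a function $\psi$. Up to the Gaussian normalizing constant, $\psi$ is an absolutely convergent Laplace transform in the precision matrix, so it is analytic. It vanishes on $\limsup_jU_{f_j}$, which has volume at least $\lambda$. Thus $\psi\equiv0$, and $\psi_{f_j}(\iota_1)\to0$.

Calibration in environment $\iota_1$ gives $\mathbb E[(3x_1/4-f_j)\operatorname{sign}f_j]\to0$. The two limits force $\mathbb E|f_j|\to0$. As $f_j$ is bounded in $L^2$, it follows that $\mathbb E[yf_j]\to0$. The risk of $f_j$ is then at least $9/4-o(1)$, whereas $\beta^*$ has risk $3/2$. This contradiction proves the claim.

Consider the training vectors $t$ other than $\iota_1$, together with one fresh vector of this kind. There are at most $p-2$ of them. Given their components $t'$, the numbers $s^\top t'$ have a joint density, because a proper projection of a uniform point on a sphere does. After averaging over $s$, these vectors therefore have a joint density with bounded support.

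By absolute continuity we can choose $\lambda$, depending only on $p$, such that every learner satisfies
$$\mathbb P(\hat f\text{ is }\alpha\text{-good and the fresh }t\text{ lies in }U_{\hat f})\le1/4.$$
If $q_{1/4}(\hat f)\le\alpha$, then $\hat f$ is $\alpha$-good. Moreover, the fresh $t$ lies in $U_{\hat f}$ with conditional probability at least $1/2$, since $|\psi_f(t)|\le\mathrm{Cal}_2^t(f)$ for $t\in V$. Hence $\mathbb P\{q_{1/4}(\hat f)\le\alpha\}\le1/2$ on average over $s$. ∎

### A.5 Proof of Theorem 2

The summands of $\hat T^e$ have norm at most $\sqrt2$, so $\mathbb E\|\hat T^e-T^e\|_F\le\sqrt{2/n}$. By McDiarmid's inequality, $\max_e\|\hat T^e-T^e\|_F\le r$ with probability at least $1-\delta$. On this event $V^*$ satisfies (3), and every $V$ satisfying (3) has $\|T^e-T^1\|_V\le4r$ in training.

Condition on environment 1. Apply Lemma 1 in $\mathbb R^{p+1}$ to the subspaces $V\oplus\mathbb R$, with $b_1=b_2=0$ and
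$$P_e=W_e-\theta_1,\qquad W_e=\big|\langle T^e-T^1,\{(v_1+\mathrm iv_2)/\sqrt2\}^{\otimes k}\rangle\big|^2.$$
Distinct monomials in independent standard complex Gaussians are orthogonal, which gives $\mathbb EW_e=k!\,\|T^e-T^1\|_V^2$. Take $\theta_1=Kk!(4r)^2$. By Markov's inequality, $\phi_e\le1/K$ in training.

The inequality of Carbery and Wright (2001) states that a nonzero real polynomial $W$ of degree at most $\kappa$ in independent Gaussian variables satisfies
$$\mathbb P(|W|\le t\,\mathbb E|W|)\le C\kappa t^{1/\kappa}.$$
With $\kappa=2k$, it gives $\phi_e\ge1/2$ whenever $\|T^e-T^1\|_V>4\Lambda r$, where $\Lambda=(Ck)^k\sqrt K$. So with probability at least $1-2\delta$, the selected $\hat V$ satisfies
$$\|T^e-\hat T^1\|_{\hat V}\le(4\Lambda+1)r$$
outside a set of the measure stated in the theorem. Fix $e$ outside that set.

Let $a_\pm=(\pm\hat u,1)/\sqrt2$. These vectors lie in $\hat V\oplus\mathbb R$ and have norm at most one. Also,
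$$\pi_j(x):=\mathbb P(S=j\mid x)=\binom kj(a_+^\top\tilde x)^j(a_-^\top\tilde x)^{k-j}.$$
Writing $\hat{\mathbb E}$ for the sample mean in environment 1, we obtain
$$\sum_{j=0}^k\Big(|\mathbb E^e\pi_j-\hat{\mathbb E}\pi_j|+|\mathbb E^e[y\pi_j]-\hat{\mathbb E}[y\pi_j]|\Big)\le2^{k+1}(4\Lambda+1)r\le\xi. \tag{6}$$
Optimality of $\hat\omega$ gives $\hat{\mathbb E}[(y-\hat\omega(j))\pi_j]=0$ for each $j$. Therefore
$$\mathrm{Cal}_1^e(\hat f)\le\sum_j\big|\mathbb E^e[(y-\hat\omega(j))\pi_j]\big|\le\xi.$$

By (6), the means of $\hat f^2-2y\hat f$ under $\mathbb E^e$ and $\hat{\mathbb E}$ differ by at most $2\xi$. The same holds for the feasible predictor $f_k^*=w^*(2S/k-1)$ built from $u^*$, since $\|T^e-\hat T^1\|_{V^*}\le r$. Hence $R^e(\hat f)\le R^e(f^*_k)+4\xi$.

Finally, given $x$, the variable $2S/k-1$ has mean $x^\top u^*$ and variance at most $1/k$. Thus $R^e(f_k^*)\le R^e(f^*)+2\ell/\sqrt k$. ∎

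### A.6 Proof of Theorem 3

Condition on the training environments. For unit $\lambda\in\mathbb R^K$ and $u\in\mathbb R^p$, the quantity $\sum_e\lambda_eu^\top(\hat\Sigma^e-\Sigma^e)u$ is a sum of independent centered sub-exponential variables with weights $\lambda_e/n$. By Bernstein's inequality, it exceeds $t$ in absolute value with probability at most $2\exp\{-cn\min(t^2,t)\}$. The same holds for $\sum_e\lambda_eu^\top(\hat M^e-M^e)$.

Take $t=C\sqrt{p/n}$ and a union bound over $1/4$-nets of the two spheres, which contain at most $9^{K+p}\le81^p$ pairs. With probability at least $1-\exp(-p)$,
$$\sup_{\|u\|=1}\frac1K\sum_{e=1}^K\Big[\{u^\top(\hat\Sigma^e-\Sigma^e)u\}^2+\{u^\top(\hat M^e-M^e)\}^2\Big]\le r_0^2,\qquad r_0=C\sqrt{p/N}. \tag{7}$$
Work on this event and that of Theorem 1.

Centering is an orthogonal projection in $\mathbb R^K$, so (7) gives $|\hat\Delta(V)-\Delta(V)|\le r_0$ for all $V$. It also gives $\|\hat\Sigma-\bar\Sigma\|\le r_0$ and $\|\hat M-\bar M\|\le r_0$. For $\rho\ge r_0$, it follows that $\mathcal I^*\subseteq\hat{\mathcal I}$ and $\Delta(\hat V)\le2\rho$.

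The condition $\epsilon_K\le1/2$ makes $K$ large, so $r_0\le C/\sqrt K\le c_2/2$. Then $\hat\Sigma\succeq c_2I/2$, and both $\|\hat\beta\|$ and $\|\beta^*\|$ are at most $C$.

Write $\hat\beta=\|\hat\beta\|\hat u$ with $\hat u\in\hat V$ a unit vector. Let $\hat L(\beta)=\beta^\top\hat\Sigma\beta-2\beta^\top\hat M$. For every environment $e$,
$$L^e(\hat\beta)\le\hat L(\hat\beta)+C\{D^e(\hat u)+r_0\},\qquad\hat L(\hat\beta)\le\hat L(\beta^*)\le L^e(\beta^*)+Cr_0.$$
The last step uses that $L^e(\beta^*)$ does not depend on $e$. So the excess risk is at most $C\{D^e(\hat u)+r_0\}$.

The normal equation $\hat u^\top(\hat M-\hat\Sigma\hat\beta)=0$ gives
$$|\hat u^\top(M^e-\Sigma^e\hat\beta)|\le C\{D^e(\hat u)+r_0\}. \tag{8}$$
Multiplying by $\|\hat\beta\|$ bounds the second quantity in the theorem. In the centered Gaussian case, $\mathrm{Cal}_2^e(\hat\beta)$ is zero if $\hat\beta=0$. Otherwise it equals the left side of (8) divided by $(\hat u^\top\Sigma^e\hat u)^{1/2}$. Applying Theorem 1 to $(\hat V,\hat u)$ finishes the proof. ∎

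### A.7 Reducing the search in Algorithm 1

The preceding proof applies to any $\hat V\in\mathcal V_d$ with $\hat\Delta(\hat V)\le C\rho$ whose pooled least-squares fit is at least as good as that of Step 2. Whiten the features so that $\hat\Sigma=I$. On the event (7), this changes $\hat\Delta$ by a bounded factor, which we absorb into $\rho$. The objective is now to maximize $\|Q_V\hat M\|^2$.

Take a $1/2$-net of the unit sphere of $\mathbb R^K$ with at most $5^K$ points. For each $\lambda$ in it, put
$$A_\lambda=K^{-1/2}\sum_e\lambda_e(\hat\Sigma^e-\hat\Sigma),\qquad m_\lambda=K^{-1/2}\sum_e\lambda_e(\hat M^e-\hat M).$$
Some $V\in\mathcal V_d$ has $\|Q_VA_\lambda Q_V\|\le\rho$. By interlacing, $A_\lambda$ has at most $2d$ eigenvalues of modulus above $\rho$. Let $\tilde A_\lambda$ be the corresponding spectral part, and impose
$$\|Q_V\tilde A_\lambda Q_V\|\le2\rho,\qquad\|Q_Vm_\lambda\|\le\rho\qquad\text{for all }\lambda\text{ in the net}.$$
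These constraints follow from $\hat\Delta(V)\le\rho$, and they imply $\hat\Delta(V)\le7\rho$.

Let $H$ be the span of the $\hat M^e$ and the ranges of the $\tilde A_\lambda$. The objective and constraints are unchanged by orthogonal maps that fix $H$ pointwise. We may therefore assume that $V^\perp$ lies in the sum of $H$ and at most $d$ fixed further directions. This space has dimension at most $2d\cdot5^K+K+d$.

### A.8 Proof of Theorem 4

In $\Xi_d$, the law of $(x,f)$ is the same in all environments. Put $\|f\|_2=(\mathbb Ef^2)^{1/2}$ and $b=\mathbb E[xf]/\|f\|_2$, with $b=0$ if $\|f\|_2$ is zero or infinite. Then $\|b\|\le1$, and $b$ is determined by the learner's output. We use two facts. Completing the square gives
$$\mathbb E^ey^2-R^e(f)\le(b^\top M^e)_+^2. \tag{9}$$
Since $|\mathbb E^e[(y-f)f]|\le\mathrm{Cal}_2^e(f)\|f\|_2$, we also have
$$|b^\top(M^e-M^{e'})|\le\mathrm{Cal}_2^e(f)+\mathrm{Cal}_2^{e'}(f). \tag{10}$$

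(a) Let $s_1=0$, and let the other coordinates of $s$ be independent and uniform on $\{\pm(p-1)^{-1/2}\}$. Put
$$\gamma^2=\min\Big\{1,\frac{p-1}{128\epsilon N}\Big\}.$$
Let $M^e=\iota_1$ with probability $1-2\epsilon$, and $M^e=\iota_1+\gamma(\iota_1+s)$ otherwise. The oracle is $\beta^*=(\iota_1-s)/2$, with $L^e(\beta^*)=-1/2$.

Suppose $q_\epsilon(\hat f)\le\gamma/8$. Both environments have mass above $\epsilon$, so both meet this bound. Then (9) gives $b_1\ge1/2$, and (10) gives $|b_1+b^\top s|\le1/4$. So the event $E=\{b^\top s\le-1/4\}$ occurs.

Reveal the environment types to the learner. Let $\mathbb P_0$ be the joint law in which $s$ has the same prior but the data are generated with $s$ replaced by zero. Hoeffding's inequality gives $\mathbb P_0(E)\le\exp\{-(p-1)/32\}$. The divergence of the true joint law from $\mathbb P_0$ is $\epsilon N\gamma^2$. By data processing,
$$\mathbb P(E)\le\frac{\epsilon N\gamma^2+\log2}{(p-1)/32}\le\frac12.$$

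(b) Put $m=\lceil1024\epsilon K\rceil\le d$ and $M=(2m)^{-1/2}\sum_{j\le2m}\iota_j$. Let $J^*$ be a uniformly random $m$-subset of $\{1,\dots,2m\}$. Give mass $1-128\epsilon$ to a base environment with $M^e=M$. For each $j\in J^*$, give mass $128\epsilon/m$ to an environment with $M^e=M+\iota_j$. The oracle deletes the coordinates in $J^*$ and has $L^e(\beta^*)=-1/2$.

Let $\alpha=1/(8\sqrt{2m})$ and $J=\{j\le2m:|b_j|>2\alpha\}$. Suppose $q_\epsilon(\hat f)\le\alpha$. The base environment meets this bound, so (9) gives $\sum_{j\le2m}b_j\ge\sqrt{2m}/2$. Indices outside $J$ contribute at most $\sqrt{2m}/4$. The Cauchy–Schwarz inequality then gives $|J|\ge m/8$.

By (10), every environment $j\in J\cap J^*$ has calibration error above $\alpha$. These environments have total mass at most $\epsilon$. Hence
$$J\ne\emptyset\qquad\text{and}\qquad|J\cap J^*|\le m/128\le|J|/16. \tag{11}$$

The expected number of non-base training environments is $128\epsilon K\le m/8$. So with probability at least $3/4$, at most $m/2$ elements of $J^*$ are revealed. Given the training distributions, $J^*$ is uniform among the $m$-sets containing the revealed elements. Each index then belongs to $J^*$ with conditional probability at least $1/3$.

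For nonempty $J$, the ratio $|J\cap J^*|/|J|$ lies in $[0,1]$ and has conditional mean at least $1/3$. It therefore exceeds $1/16$ with conditional probability at least $13/45$. So (11) fails with probability at least $(3/4)(13/45)>1/5$. Finally, $\alpha\ge c/\sqrt{1+\epsilon K}$.

In both parts, the bound holds on average over the prior, and hence for some fixed $\mu$. ∎
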